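# The detection wave without alignment: dimension-free generalization dynamics of deep linear networks with faint training noise or a weak first layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Lampinen and Ganguli explained generalization in deep linear networks by a wave that learns the singular modes of the data from the strongest down. Their derivation assumes a student initialized with the singular vectors of the data. We prove two theorems that replace this assumption. Both hold at every fixed depth, need no spectral gap, and have constants independent of the dimension.

The first allows any widths, any small initialization and any well-conditioned inputs. It adds to gradient flow a noise that may be exponentially small. Outside a set of times much shorter than the learning time at depth three or more, the student is close to a reduced-rank regression solution. This fixes the shape of the wave but not its speed.

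The second concerns noiseless training on white inputs, with hidden width equal to the number of outputs and an isotropic imbalance between layers. The student is then at all times exactly an aligned network for perturbed data. The perturbation is small when the first layer starts weaker than the others, which gives the speed of the wave.

For teachers of arbitrary rank with Gaussian label noise, and data with a bounded spectral density, we deduce the relation between training and test error. For the second class of students, training curves alone determine the test curves and the benefit of transfer between tasks.

## 1 Introduction

A large network can fit noise, yet it often generalizes well if training is stopped early. Lampinen & Ganguli (2019) gave an account of this for deep linear networks. Learning is a *singular mode detection wave*: at each moment the modes of the data above a threshold have been learned, and those below it have not. Signal is learned before noise, so the best test error depends on the task and not on the size of the network.

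This account was derived for *training-aligned* (TA) students, whose modes evolve independently. For other students it rests on simulations. The difficulty is greatest in the regime the theory was built for, where all dimensions grow together. The spectrum becomes continuous, spectral gaps vanish, and a macroscopic number of modes interact. An argument that follows the student from one saddle to the next would need a number of steps proportional to the dimension.

We give two arguments that avoid following individual modes.

**The shape of the wave (Theorem 1).** Take any widths, any initialization of size $\delta$, and any well-conditioned inputs. Perturb gradient flow by noise of amplitude as small as $\exp(-\delta^{-1/25})$. Over a horizon far longer than the natural time scale, the student spends total time at most $\delta^{-1/2}$ away from the reduced-rank regression path. With $L\ge3$ weight matrices, learning takes time at least of order $\delta^{-(L-2)}$. No bound involves the dimension, which may go to infinity with $\delta$ and the noise held fixed.

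**The speed of the wave (Theorem 2).** For white inputs, no training noise, and a class of students that includes random orthogonal networks with a weaker first layer, we prove an exact inequality comparing the student with a TA network. It locates the threshold at every time, with an error controlled by the relative size of the first layer.

**Generalization and transfer (Theorem 3).** For white inputs, Gaussian label noise and a bounded spectral density, the errors of both kinds of student follow an explicit curve, whatever the rank of the teacher.

We do not prove the wave for noiseless training from a standard Gaussian initialization. Section 5 discusses this and the other limits of the results.

The closest earlier work is Martin, Bach & Biroli (2026). They establish a continuous spectral front in the proportional limit for two-layer networks with white inputs and one layer initialized at zero. They use a closed-form solution special to two layers (Fukumizu, 1998), and they raise early stopping as a further question. Sequential learning in fixed dimension is studied by Saxe et al. (2014), Gidel et al. (2019), Li et al. (2021) and Jacot et al. (2021). Bordelon & Pehlevan (2025) give a mean field description of deep linear networks with a scalar output.

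That wrongly ordered critical points are strict saddles goes back to Baldi & Hornik (1989), and Achour et al. (2021) classify the deep case. Our Lemma 2 is a quantitative version that counts unstable directions. From Jin et al. (2017) we take the idea of comparing two trajectories that differ in an unstable direction. Their time bound is proportional to the initial loss, which here grows with the dimension. Removing that factor is the main step in Theorem 1.

## 2 Theoretical framework

### 2.1 Data and students

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The student has weights $\theta=(W_1,\dots,W_L)$ with $L\ge2$, and computes $W=W_L\cdots W_1$. We put $\|\theta\|=\max_l\|W_l\|$ and $|\theta|^2=\sum_l|W_l|^2$. There are $d$ inputs and $n$ outputs, and $N$ is an upper bound on all layer sizes, including $d$ and $n$.

The training inputs and outputs are the columns of $X$ and $Y$. The loss is
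$$\mathcal L(\theta)=\tfrac12|Y-F|^2,\qquad F=WX .$$
Multiplying $X$ and $Y$ on the right by an orthonormal basis of the row space of $X$ changes $\mathcal L$ by a constant. We therefore take $X$ to be injective, so that $X^+X=I$. We assume
$$\|X\|,\ \|X^+\|,\ \|Y\|,\ \|\theta(0)\|\ \le K. \tag{1}$$
White inputs correspond to $X=I$. Normalized i.i.d. Gaussian inputs are also covered, if the ratio of examples to inputs stays away from one. The constants $C,c>0$ depend only on $L$ and $K$, and may change from line to line.

Training follows
$$d\theta=-\nabla\mathcal L(\theta)\,dt+\alpha\,dB. \tag{2}$$
The entries of $B$ are independent Brownian motions of variance $t/N$, so $\|B_1\|$ is of order at most one. The case $\alpha=0$ is gradient flow.

### 2.2 Sorted students

For $M=\sum_i s_iu_iv_i^T$ and an odd function $f$, put $f(M)=\sum_i f(s_i)u_iv_i^T$. Let
$$[M]_\lambda=\sum_{s_i>\lambda}s_iu_iv_i^T .$$
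The matrices $[Y]_\lambda X^+$ are the reduced-rank regression solutions. The detection wave is the claim that $F\approx[Y]_\lambda$ for some $\lambda$. The order of nearly equal modes should not matter, so we allow a small change in the data.

**Definition.** The student is *$\varepsilon$-sorted* if there are a matrix $Y'$ and a threshold $\lambda\ge0$ with
$$|Y'-Y|\le\varepsilon\sqrt N,\qquad |F-[Y']_\lambda|\le\varepsilon\sqrt N .$$

## 3 Single task generalization dynamics

### 3.1 The shape of the wave

**Theorem 1.** *Assume (1). There is $\alpha_0=\alpha_0(L,K)>0$ with the following property. Let $0<\varepsilon<1$ and $0<\alpha\le\min(\alpha_0,\varepsilon^{20})$. With probability at least $1-\alpha$, the student trained by (2) is $C\varepsilon$-sorted, with a threshold $\lambda\le C$, at all times in $[0,\alpha^{-1/3}]$ outside a set of measure at most*
$$C\,\varepsilon^{-22}\log^6(1/\alpha).$$

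**Corollary.** *Assume (1). Let $L\ge3$ and $\|\theta(0)\|\le\delta\le\delta_0(L,K)$, and let*
$$\exp(-\delta^{-1/25})\le\alpha\le\delta^{6L}. \tag{3}$$
*With probability at least $1-\alpha$, the student is $C\delta^{1/100}$-sorted at all times in $[0,\delta^{-2L}]$ outside a set of measure at most $\delta^{-1/2}$. On the same event, $\|W(t)\|\le C\delta^L$ for $t\le c\,\delta^{-(L-2)}$.*

The proofs are in Appendices A–C. In the setting of the corollary they also give $\|W-FX^+\|\le C\delta$. The conclusion therefore describes the student on unseen inputs as well as on the training set.

For arbitrary initializations some noise is necessary. With diagonal data, a diagonal student with zero weights on the strongest modes keeps those weights at zero under gradient flow, while it learns the weaker modes.

The proof has two parts. First, an unsorted student with a small gradient has learned many weak modes while missing many strong ones. Each pair of one weak and one strong mode gives an unstable direction, so there are order $N^2$ of them.

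Second, suppose the student stays near such a point in normalized Frobenius norm. We cannot simply linearize, because a few modes may move far and change the Hessian by order one. However, the large part of that change has low rank, so it has few possible descriptions. Given its description, staying near the saddle confines the noise to a tiny ball in order $N^2$ dimensions. A union bound over descriptions shows that this is unlikely.

### 3.2 The speed of the wave

Now take $X=I$ and $\alpha=0$, with all hidden widths equal to $n\le d$. This is the shape used in the main simulations of Lampinen & Ganguli. Call the student *$\delta$-balanced*, for $\delta>0$, if
$$W_2^TW_2-W_1W_1^T=\delta^2I,\qquad W_{l+1}^TW_{l+1}=W_lW_l^T\quad(2\le l<L). \tag{4}$$
Gradient flow preserves (4) (Arora et al., 2018).

For example, let $W_1$ be $\omega\delta$ times a random matrix with orthonormal rows. Let each other layer be $\delta\sqrt{1+\omega^2}$ times a random orthogonal matrix. Then (4) holds, and $W(0)$ has equal singular values and random singular vectors. It is a random student in the sense of Lampinen & Ganguli.

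Under (4), a singular value $a$ of $W_1$ gives the singular value $s=a(a^2+\delta^2)^{(L-1)/2}$ of $W$. Define a smooth, odd, increasing function by
$$\psi(s)=\int_0^a(b^2+\delta^2)^{-(L-1)/2}\,db .$$
Such changes of variable are familiar from diagonal networks (Woodworth et al., 2020). An aligned mode with target $\sigma$, started from zero, follows the curve $s_t(\sigma)$ defined by
$$\frac{d}{dt}\psi(s_t)=\sigma-s_t,\qquad s_0=0. \tag{5}$$
The corresponding TA network is $s_t(Y)$.

**Theorem 2.** *Let $X=I$ and $\alpha=0$, and let the student be $\delta$-balanced with hidden widths $n\le d$. For every $L\ge2$, every $Y$ and every $t>0$, there is a matrix $\Delta_t$ with*
$$W(t)=s_t(Y-\Delta_t),\qquad |\Delta_t|\le\frac{|\psi(W(0))|}{t}.$$

The proof is in Appendix D. It shows that $t|\Delta_t|$ never increases. Neither smallness nor randomness is assumed.

For $L\ge3$ the function $\psi$ has a finite limit,
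$$\tau=\psi(\infty)=w_L\,\delta^{-(L-2)},\qquad w_L=\int_0^{\pi/2}\cos^{L-3}\phi\,d\phi .$$
As $\delta\to0$, the curve $s_t$ approaches a hard threshold at $\lambda(t)=\tau/t$ (Appendix E). If $\|W_1(0)\|\le\omega\delta$, then $\|\psi(W(0))\|\le\omega\delta^{-(L-2)}$, so
$$|\Delta_t|\le\frac{\omega}{w_L}\,\lambda(t)\sqrt n . \tag{6}$$
The initial misalignment thus acts as an extra perturbation of the labels, which shrinks in proportion to the threshold.

### 3.3 From the wave to training and test error

Let $X=I$ and $Y=\overline W+Z$. The teacher $\overline W$ is any deterministic matrix with $\|\overline W\|\le K$, and $Z$ has i.i.d. $\mathcal N(0,1/d)$ entries. Let $n,d\to\infty$ with $n/d\to\mathcal A\in(0,1]$.

To include transfer, fix a deterministic orthogonal projection $P$ of the output space. A single task has $P=I$. Define
$$\varepsilon_{\rm train}(W)=\tfrac1n|P(W-Y)|^2,\qquad \varepsilon_{\rm test}(W)=\tfrac1n|P(W-\overline W)|^2 .$$
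Let $\hat s_i$ and $\hat u_i$ be the singular values and left singular vectors of $Y$. We assume that
$$\mu_n=\frac1n\sum_i\delta_{\hat s_i}\to\mu,\qquad \nu_n=\frac1n\sum_i|P\hat u_i|^2\,\delta_{\hat s_i}\to\nu \tag{7}$$
weakly in probability, where the limits are deterministic and $\mu$ has a bounded density. For a teacher of finite rank, $\mu$ is the Marchenko–Pastur law. Put
$$\mathcal E_{\rm train}(\lambda)=\int_{s\le\lambda}s^2\,d\nu(s),$$
$$\mathcal E_{\rm test}(\lambda)=\mathcal E_{\rm train}(\lambda)+\nu(s>\lambda)-\nu(s\le\lambda)+2\mathcal A\,J(\lambda), \tag{8}$$
where
$$J(\lambda)=\iint_{(s-\lambda)(r-\lambda)<0}\frac{r^2}{|s^2-r^2|}\,d\nu(s)\,d\mu(r).$$

**Theorem 3.** *In this setting, let $L\ge3$ and $\eta>0$. There are $\delta_0,\omega_0>0$, independent of $n$, such that the following hold for each fixed $\delta\le\delta_0$.*

*(a) Take any student with layer sizes at most $Kn$ and $\|\theta(0)\|\le\delta$, trained with a fixed noise amplitude in the range (3). With probability at least $1-\alpha-o(1)$, at all times in $[0,\delta^{-2L}]$ outside a set of measure $\delta^{-1/2}$, there is a $\lambda$ such that*
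$$|\varepsilon_{\rm train}(W(t))-\mathcal E_{\rm train}(\lambda)|\le\eta,\qquad |\varepsilon_{\rm test}(W(t))-\mathcal E_{\rm test}(\lambda)|\le\eta. \tag{9}$$

*(b) Take a student as in Theorem 2 with $\|W_1(0)\|\le\omega_0\delta$. With probability $1-o(1)$, (9) holds at every $t>0$ with $\lambda=\tau/t$. In particular, the optimal early stopping error is within $\eta$ of $\min_\lambda\mathcal E_{\rm test}(\lambda)$.*

The proof is in Appendix E. Formula (8) is a limit of Stein's risk estimate for spectral estimators (Candès et al., 2013; Mukherjee et al., 2015), here with a projection added. The new content is that unaligned deep students follow it. By (a), the curve in the plane of training and test error does not depend on depth, widths or initialization.

In case (b), the teacher can be eliminated from the formula. Take $P=I$, and let $e(u)=\mathcal E_{\rm train}(1/u)$ be the limiting training curve in the rescaled time $u=t/\tau$. The modes learned during $du$ have mass $u^2|de(u)|$. The limiting test curve is therefore
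$$e(u)-1+2\int_0^u a^2\,|de(a)|+2\mathcal A\iint_{a<u<b}\frac{a^2+b^2}{b^2-a^2}\,a^2b^2\,|de(a)|\,|de(b)| .$$
Given the noise level and the aspect ratio, one complete training curve shows when training should have stopped.

## 4 Transfer between tasks of arbitrary rank

Let tasks $A$ and $B$ share the same white inputs, and have $n_A$ and $n_B$ outputs, both proportional to $d$, with $n=n_A+n_B\le d$. Joint training is the case where $\overline W$ stacks the two teachers. Let $P$ project onto the outputs of $A$.

Assume (7) for task $A$ alone and for the joint task. Write $\mathcal E^A_{\rm test}$ and $\mathcal E^{A\leftarrow B}_{\rm test}$ for the two instances of (8). For the students of Theorem 3(b), joint training lowers the optimally stopped total squared error on task $A$ by
$$n_A\min_\lambda\mathcal E^{A}_{\rm test}(\lambda)-n\min_\lambda\mathcal E^{A\leftarrow B}_{\rm test}(\lambda), \tag{10}$$
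up to an error $2\eta n$, with probability tending to one. This follows by applying the theorem twice. Dividing by $|\overline W^A|^2$ gives the transfer benefit defined by Lampinen & Ganguli.

They expressed that benefit through the singular values and input overlaps of two low-rank teachers, which a learner does not observe. Formula (10) allows any ranks and uses only observable quantities. The training curve of head $A$ gives $\nu$, because $d\nu(s)=s^{-2}d\mathcal E_{\rm train}(s)$, and the total training curve gives $\mu$. In this model an auxiliary task can be assessed without validation data.

## 5 Discussion

The detection wave does not require aligned singular vectors, spectral gaps, or an initialization that shrinks with the dimension. With faint training noise, its shape also does not require white inputs or balanced layers.

The results have three limits.

1. Theorem 1 does not locate the threshold. It also does not exclude that the threshold jumps across part of the spectrum during the exceptional times. We therefore prove that the optimal early stopping error is attained only for the students of Theorem 3(b).
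2. Noiseless training is covered only under (4), and (6) is small only if the first layer is weak. Noiseless training from a Gaussian initialization at proportional width is not settled here.
3. Theorem 3 resolves errors of order $n$. This suits teachers of extensive rank and the overfitting of the bulk. Theorems 1 and 2 are non-asymptotic, but they resolve a single mode only when $\varepsilon$ or $\omega$ is much smaller than $N^{-1/2}$.

We have not optimized the exponents in Theorem 1.

## Appendix A. Bounds on the weights

Put $T=\alpha^{-1/3}$. Let $\mathcal G$ be the event that $\|\alpha B_t\|\le\sqrt\alpha$ for all $t\le2T$. The standard bound on Gaussian matrix norms gives $\mathbb E\|B_t\|^6\le Ct^3$. Doob's inequality then gives $\Pr(\mathcal G^c)\le CT^3\alpha^3=C\alpha^2$.

**Lemma 1.** *There is $R=R(L,K)$ such that, for $\alpha\le\alpha_0$, on $\mathcal G$,*
$$\sup_{t\le2T}\|\theta_t\|\le R,\qquad \int_0^{2T}|\nabla\mathcal L(\theta_t)|^2\,dt\le CN .$$
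*For $\alpha=0$ the same holds with $T=\infty$.*

*Proof.* Let $\varphi=\theta-\alpha B$. We work up to the first time that $\|\varphi\|=R-1$, with $R$ to be chosen. Until then,
$$\dot\varphi=-\nabla\mathcal L(\varphi)+e,\qquad \|e\|\le C_R\sqrt\alpha .$$
In this proof $W_l$, $W$ and $F$ are computed from $\varphi$. Constants without the subscript $R$ do not depend on $R$.

Gradient flow conserves each $W_{l+1}^TW_{l+1}-W_lW_l^T$. These matrices therefore change by at most $C_R\sqrt\alpha\,T\le1$ in operator norm, and stay bounded by $K^2+1$.

Let $r=\max(1,\|W_L\|)$. All layers then have norm at most $Cr$. Replacing $W_lW_l^T$ by $W_{l+1}^TW_{l+1}$ successively for $l=1,\dots,L-1$ gives
$$\|WW^T-(W_LW_L^T)^L\|\le Cr^{2L-2}.$$
The matrix $W_1(I-XX^+)$ is constant, so $\|W(I-XX^+)\|\le Cr^{L-1}$. Hence, when $\|W_L\|\ge1$, every top left singular vector $u$ of $W_L$ satisfies
$$|F^Tu|\ge K^{-1}(r^L-Cr^{L-1}).$$
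This exceeds $K+1$ once $r\ge R_0$, for some $R_0(L,K)>\max(K,1)$. In that case
$$u^T\tfrac{d}{dt}(W_LW_L^T)\,u=2\langle Y^Tu,F^Tu\rangle-2|F^Tu|^2+O(C_R\sqrt\alpha)<0 .$$
So $r$ never exceeds $R_0$, and $\|\varphi\|\le CR_0$. Choose $R=CR_0+2$, and then choose $\alpha_0$.

Finally,
$$\tfrac{d}{dt}\mathcal L(\varphi)=-\langle\nabla\mathcal L(\varphi),\nabla\mathcal L(\theta)\rangle\le-\tfrac12|\nabla\mathcal L(\theta)|^2+CN\alpha .$$
Integrate, and use $\mathcal L(\theta(0))\le CN$. ∎

We also need three facts about the Hessian. They hold for $\|\theta\|,\|\theta'\|\le3R$, with the Hessian viewed as an operator for the Frobenius norm.

- **(H1)** $\|\nabla^2\mathcal L(\theta)\|\le C$.
- **(H2)** $\|\nabla^2\mathcal L(\theta)-\nabla^2\mathcal L(\theta')\|\le C\|\theta-\theta'\|$.
- **(H3)** If every block of $\theta-\theta'$ has rank at most $q$, then $\nabla^2\mathcal L(\theta)-\nabla^2\mathcal L(\theta')$ has rank at most $CqN$.

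Indeed, each block of $\nabla^2\mathcal L(\theta)v$ is a sum of at most $C$ terms $\pm Q_1v_lQ_2$ or $\pm Q_1v_l^TQ_2$. Here $Q_1,Q_2$ are products of at most $C$ weights, data matrices and their transposes. This gives (H1) and (H2). Under the hypothesis of (H3), each $Q_i$ changes by a matrix of rank at most $Cq$. A map $v\mapsto Q_1vQ_2$ has rank $\operatorname{rank}Q_1\cdot\operatorname{rank}Q_2$, which gives (H3).

## Appendix B. Unsorted students have many unstable directions

**Lemma 2.** *Let $\|\theta\|\le R$ and $|\nabla\mathcal L(\theta)|\le\varepsilon^2\sqrt N$. Then either the student is $C\varepsilon$-sorted with a threshold $\lambda\le C$, or $\nabla^2\mathcal L(\theta)$ has at least $\varepsilon^4N^2$ eigenvalues that are at most $-\gamma$. Here $\gamma=c\varepsilon^2\le1$.*

*Proof.* Put $E=Y-F$. Then
$$EF^T=-(\nabla_{W_L}\mathcal L)W_L^T,\qquad F^TE=-X^TW_1^T(\nabla_{W_1}\mathcal L)(X^+)^T .$$
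So both matrices have Frobenius norm at most $C\varepsilon^2\sqrt N$.

Write $F=U\operatorname{diag}(f)V^T+F_<$, where $f_1\ge\dots\ge f_k>\varepsilon$ are the singular values above $\varepsilon$, and $\|F_<\|\le\varepsilon$. Dividing by the $f_i$ gives $|EV|,|U^TE|\le C\varepsilon\sqrt N$. Define
$$G=(I-UU^T)Y(I-VV^T),\qquad Y_0=U\operatorname{diag}(f)V^T+G .$$
Then $Y-Y_0=EVV^T+UU^TE(I-VV^T)$, so $|Y-Y_0|\le C\varepsilon\sqrt N$.

Let $g_1\ge g_2\ge\cdots$ be the singular values of $G$, extended by zeros. All $f_i$ and $g_j$ are at most $C$. Put $m=\lceil\varepsilon^2N\rceil$.

*Case 1: $k<m$, or $g_m\le f_{k-m+1}+2\varepsilon$.* Obtain $Y'$ from $Y_0$ in three steps. Delete the top $m-1$ modes of $G$. Delete the lowest $\min(k,m-1)$ of the modes $f_i$. Raise each remaining $f_i$ by $3\varepsilon$. Since $m-1<\varepsilon^2N$, we have $|Y'-Y_0|\le C\varepsilon\sqrt N$.

With $\lambda=g_m$, the matrix $[Y']_\lambda$ consists exactly of the raised modes. So $|F-[Y']_\lambda|\le C\varepsilon\sqrt N$, and the student is $C\varepsilon$-sorted.

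*Case 2: $k\ge m$ and $g_m>f_{k-m+1}+2\varepsilon$.* Let $U_f,D_f,V_f$ describe the lowest $m$ of the modes $f_i$. Let $U_g,D_g,V_g$ describe the top $m$ modes of $G$. Then $U_g\perp U$ and $V_g\perp V$. For $Q\in\mathbb R^{m\times m}$ put
$$S=U_gQU_f^T,\qquad S'=V_fQ^TV_g^T .$$
Let $v$ be the direction with first block $W_1XS'X^+$, last block $SW_L$, and all other blocks zero. Then $|v|\le C|Q|$.

At $\theta+zv$ the fitted outputs are $(I+zS)F(I+zS')$. Therefore
$$\langle v,\nabla^2\mathcal L\,v\rangle=|SF+FS'|^2-2\langle E,SFS'\rangle=2|QD_f|^2-2\langle U_g^TEV_g,\,QD_fQ^T\rangle .$$
The matrix $U_g^TEV_g=D_g-U_g^TF_<V_g$ is within $\varepsilon$ of $D_g$ in operator norm, and $QD_fQ^T$ is positive semidefinite. Summing over the selected modes,
$$\langle v,\nabla^2\mathcal L\,v\rangle\le-2\sum_{i,j}Q_{ji}^2\,f_i\,(g_j-f_i-\varepsilon)\le-2\varepsilon^2|Q|^2 .$$
In particular $Q\mapsto v$ is injective. Its image has dimension $m^2\ge\varepsilon^4N^2$, and on it the Hessian form is at most $-c\varepsilon^2|v|^2$. The min–max principle finishes the proof. ∎

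## Appendix C. Escape in dimension-free time

Put $\Lambda=\log(1/\alpha)$ and define
$$\ell=\frac{16\Lambda}{\gamma},\qquad h=\frac{c_1\gamma}{\ell},\qquad \zeta^2=\frac{c_2\,\varepsilon^4h^3}{\ell},$$
where $c_1$ and then $c_2$ are small constants. Thus
$$\ell\asymp\Lambda\varepsilon^{-2},\qquad h\asymp\varepsilon^4\Lambda^{-1},\qquad \zeta^2\asymp\varepsilon^{18}\Lambda^{-4}.$$
Since $\alpha\le\varepsilon^{20}$, a small enough $\alpha_0$ ensures
$$h\ge\alpha^{1/4},\qquad \zeta\ge4\sqrt{L\alpha},\qquad 1\le2\ell\le T. \tag{11}$$

**Lemma 3.** *Start (2) at a point $\theta_0$ with $\|\theta_0\|\le R$. Suppose $H=\nabla^2\mathcal L(\theta_0)$ has $D\ge\varepsilon^4N^2$ eigenvalues that are at most $-\gamma$. Call the path stuck if, for all $t\le2\ell$,*
$$|\theta_t-\theta_0|\le\zeta\sqrt N,\qquad\|\theta_t\|\le R,\qquad\|\alpha B_t\|\le2\sqrt\alpha .$$
*The path is stuck with probability at most $\alpha^{2D}$.*

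The proof weighs the number of coarse trajectories against the expansion of unstable directions, as in escape-rate estimates for smooth dynamical systems. Step 3 is a discrete form of the log-convexity method of Agmon and Nirenberg.

*Proof.* **Step 1: isolate part of the noise.** Let $\mathcal U$ be the span of the $D$ eigenvectors, and let $w$ be the projection of $\alpha B_h$ on $\mathcal U$. Write
$$\alpha B_t=\min(t/h,1)\,w+\widetilde B_t .$$
The Gaussian process $\widetilde B$ is uncorrelated with $w$, hence independent of it. Condition on $\widetilde B$. The path is now a function of $w$, whose $D$ coordinates are independent with variance $\alpha^2h/N$.

**Step 2: assign a code to each stuck path.** Put $t_j=jh$ for $1\le j\le j_*=\lceil\ell/h\rceil+1$, so that $t_{j_*}\le2\ell$. Put $q=\lfloor\zeta^2N/h^2\rfloor$. On a stuck path, each block of $\theta_{t_j}-\theta_0$ has at most $q$ singular values above $h$.

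The tuples whose blocks have rank at most $q$ and norm at most $2R$ have an operator-norm $h$-net of size $(C/h)^{CqN}$. To see this, factor each block through $\mathbb R^q$ and apply the volume bound to the two factors. Choose a net point $\Gamma_j$ with
$$\|\theta_{t_j}-\theta_0-\Gamma_j\|\le2h .$$

Let $M_j=\nabla^2\mathcal L(\theta_0+\Gamma_j)-H$. By (H1) and (H3), the vector $M_j(\theta_{t_j}-\theta_0)$ lies in a ball of radius $C\sqrt N$ in a subspace of dimension at most $CqN$. This subspace is determined by $\Gamma_j$. Round the vector to a fixed Frobenius net of that ball with accuracy $\alpha^4\sqrt N$.

The *code* of the path is the list of all $\Gamma_j$ and all rounded vectors. The logarithm of the number of codes is at most
$$Cj_*\,qN\Lambda\le C\,\frac{\ell\zeta^2}{h^3}\,N^2\Lambda\le\tfrac12D\Lambda$$
when $c_2$ is small. So there are at most $\alpha^{-D/2}$ codes.

**Step 3: the code nearly determines $w$.** Let $w,w'$ give stuck paths $\theta,\theta'$ with the same code, and put $v=\theta-\theta'$. Then
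$$\dot v=-\overline H(t)v+h^{-1}(w-w')\mathbf 1_{t<h},\qquad v(0)=0,$$
where $\overline H(t)$ is the average of the Hessian over the segment from $\theta'_t$ to $\theta_t$. Write $v_j=v(t_j)$. By (H1),
$$v_1=w-w'+O(h|w-w'|). \tag{12}$$

On $[t_j,t_{j+1}]$ both paths stay within operator distance $Ch$ of $\theta_0+\Gamma_j$. This is because the drift has operator norm at most $C$, and the noise increments are at most $4\sqrt\alpha\le4h$. By (H2), $\|\overline H(t)-H-M_j\|\le Ch$ on this interval. Hence
$$v_{j+1}=(I-hH)v_j-hM_jv_j+O(h^2|v_j|).$$
Equal codes give $|M_jv_j|\le2\alpha^4\sqrt N$. Put $b=\alpha^4\sqrt N/h$. Whenever $|v_j|\ge b$, we obtain
$$v_{j+1}=(I-hH)v_j+O(h^2|v_j|). \tag{13}$$

Let $\varrho(v)=-\langle v,Hv\rangle/|v|^2$. This is the mean of the eigenvalues $x$ of $-H$, weighted by the squared coordinates of $v$. Applying $I-hH$ multiplies these weights by $(1+hx)^2$, which increases with $x$ on the spectrum. Therefore $\varrho((I-hH)v)\ge\varrho(v)$. Also $|(I-hH)v|\ge(1+h\varrho(v))|v|$, by Cauchy–Schwarz. So (13) implies
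$$\varrho(v_{j+1})\ge\varrho(v_j)-Ch^2,\qquad |v_{j+1}|\ge\bigl(1+h\varrho(v_j)-Ch^2\bigr)|v_j| .$$

Suppose $|v_1|\ge b$. Since $w-w'\in\mathcal U$, (12) gives $\varrho(v_1)\ge\gamma-Ch$. The total loss over all steps is at most $Ch+Cj_*h^2\le Ch\ell$, which is at most $\gamma/4$ when $c_1$ is small. By induction, for all $j<j_*$,
$$\varrho(v_j)\ge\tfrac34\gamma,\qquad |v_{j+1}|\ge(1+h\gamma/2)|v_j|\ge b .$$
It follows that $|v_{j_*}|\ge e^{\gamma\ell/4}b=\sqrt N/h$. But both paths are stuck, so $|v_{j_*}|\le2\zeta\sqrt N$, a contradiction. Thus $|v_1|<b$, and (12) gives $|w-w'|\le2b$.

**Step 4: count.** The values of $w$ that give stuck paths are covered by $\alpha^{-D/2}$ balls of radius $2b$. Bounding the Gaussian density by its maximum, each ball has probability at most
$$\left(\frac{Cb}{\alpha\sqrt{h/N}\,\sqrt D}\right)^{D}\le\left(\frac{C\alpha^3}{h^{3/2}\varepsilon^2}\right)^{D}\le\alpha^{5D/2}.$$
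The last step uses $h\ge\alpha^{1/4}$, $\varepsilon^2\ge\alpha^{1/10}$ and $\alpha\le\alpha_0$. Sum over the balls and average over $\widetilde B$. ∎

**Proof of Theorem 1.** Let $\mathcal B$ be the closed set of points satisfying the hypotheses of Lemma 3. Let $T_1$ be the first time the path is in $\mathcal B$. Let $T_{i+1}$ be the first such time at or after $T_i+2\ell$. At most $2T$ of these stopping times lie in $[0,T]$.

Apply the strong Markov property and Lemma 3, noting that $D\ge1$. With probability at least $1-C\alpha^2-2T\alpha^2\ge1-\alpha$, the event $\mathcal G$ holds and no window $[T_i,T_i+2\ell]$ with $T_i\le T$ is stuck.

On $\mathcal G$ the last two conditions for being stuck always hold. So in each window the path moves more than $\zeta\sqrt N$. By (11), the noise accounts for at most half of this distance. Cauchy–Schwarz then gives
$$\int_{T_i}^{T_i+2\ell}|\nabla\mathcal L|^2\,dt\ge\frac{\zeta^2N}{8\ell}.$$
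By Lemma 1 there are at most $C\ell/\zeta^2$ windows. They cover all times in $[0,T]$ spent in $\mathcal B$, and their total length is at most
$$C\ell^2/\zeta^2\le C\varepsilon^{-22}\Lambda^6 .$$
Lemma 1 also shows that $|\nabla\mathcal L|>\varepsilon^2\sqrt N$ on a set of measure at most $C\varepsilon^{-4}$. At all remaining times the student is $C\varepsilon$-sorted, by Lemma 2. ∎

**Proof of the corollary.** Take $\varepsilon=\delta^{1/100}$. The exceptional set has measure at most $C\delta^{-0.22-0.24}\le\delta^{-1/2}$, and $T\ge\delta^{-2L}$.

On $\mathcal G$ we have $\|\alpha B\|\le\delta$ and $\|\nabla\mathcal L(\theta)\|\le C\|\theta\|^{L-1}$. Hence $\|\theta_t\|\le3\delta$ for $t\le c\delta^{-(L-2)}$. Finally, $W_1(I-XX^+)$ changes only through the noise, which gives $\|W-FX^+\|\le C\delta$ throughout. ∎

## Appendix D. Comparison with the aligned network

Write $f[y,z]=(f(y)-f(z))/(y-z)$, with $f[y,y]=f'(y)$. Let $M=\sum_{i\le n}s_iu_iv_i^T$ be an $n\times d$ matrix, and complete the $v_i$ to an orthonormal basis.

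For a smooth odd $f$, the map $M\mapsto f(M)$ is continuously differentiable. Its derivative $Df$ is diagonal in the following orthogonal basis, with eigenvalue $f[y,z]$.

| basis matrix | $(y,z)$ |
|---|---|
| $u_iv_j^T+u_jv_i^T$, for $i\le j\le n$ | $(s_i,s_j)$ |
| $u_iv_j^T-u_jv_i^T$, for $i<j\le n$ | $(s_i,-s_j)$ |
| $u_iv_j^T$, for $i\le n<j$ | $(s_i,0)$ |

This is the Daleckii–Krein formula (Bhatia, 1997, Ch. V), applied to the symmetric matrix with off-diagonal blocks $M$ and $M^T$. It implies
$$|f(M)-f(M')|\le\|f'\|_\infty|M-M'|. \tag{14}$$

**Proof of Theorem 2.**

**Step 1: the flow of $W$.** By (4), at each time there are orthogonal matrices $O_l$ such that
$$W_1=O_1\operatorname{diag}(a)V^T,\qquad W_l=O_l\operatorname{diag}\bigl(\sqrt{a^2+\delta^2}\bigr)O_{l-1}^T\quad(l\ge2).$$
Put $x=a^2$ and $p(x)=x(x+\delta^2)^{L-1}$, so that $s^2=p(x)$. We regard $x$ as an even function of $s$.

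Gradient flow gives $\dot W=\mathcal K(Y-W)$, where
$$\mathcal K E=\sum_{l=1}^L(W_L\cdots W_{l+1})(W_L\cdots W_{l+1})^T\,E\,(W_{l-1}\cdots W_1)^T(W_{l-1}\cdots W_1).$$
Set $x_j=0$ for $j>n$. The operator $\mathcal K$ multiplies $u_iv_j^T$ by
$$(x_i+\delta^2)^{L-1}+x_j\sum_{l=2}^L(x_i+\delta^2)^{L-l}(x_j+\delta^2)^{l-2}=p[x_i,x_j].$$
This is symmetric in $i$ and $j$. So $\mathcal K$ is diagonal in the basis of the table for $M=W$, with eigenvalue $\kappa(y,z)=p[x(y),x(z)]>0$.

**Step 2: a scalar inequality.** We claim that
$$\psi[y,z]\,\kappa(y,z)\ge1\qquad(|z|\le y), \tag{15}$$
with equality when $z=y$.

From the definition of $\psi$, we have $dx/d\psi=2s$ and $ds/d\psi=p'(x)$. The second identity gives the equality case. It also shows that $s$ is a convex function of $\psi\ge0$. For $0\le z<y$, the trapezoid bound for convex functions gives
$$x(y)-x(z)=2\int_{\psi(z)}^{\psi(y)}s\,d\psi\le(\psi(y)-\psi(z))(y+z).$$
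Since $\kappa(y,z)=(y^2-z^2)/(x(y)-x(z))$, this is (15).

The function $\psi$ is odd and is concave on $[0,\infty)$, so $\psi[y,-z]\ge\psi[y,z]$. As $\kappa$ is even in $z$, (15) follows for negative $z$. The case $z=-y$ follows by continuity.

**Step 3: inverting the aligned curve.** The function $s_t(\sigma)$ is smooth and odd in $\sigma$. For $\sigma>0$ it increases with $t$ and stays below $\sigma$. Integrating (5) gives
$$\psi(s_t)\le t\sigma\le\psi(s_t)+t\,s_t\qquad(\sigma\ge0). \tag{16}$$
The derivative $\xi=\partial_\sigma\psi(s_t)$ solves $\dot\xi=1-\xi/\psi'(s_t)$ with $\xi(0)=0$. So $0<\xi\le t$ for $t>0$. Together with (16), this shows that $s_t$ is an increasing diffeomorphism of $\mathbb R$.

Let $g_t$ be its inverse. Differentiating $g_t(s_t(\sigma))=\sigma$ in $\sigma$ and in $t$ gives
$$g_t'\ge\frac{\psi'}{t},\qquad \partial_tg_t(s)+\frac{g_t'(s)}{\psi'(s)}\bigl(g_t(s)-s\bigr)=0. \tag{17}$$

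**Step 4: monotonicity.** Define $\Delta_t=Y-g_t(W(t))$, so that $W(t)=s_t(Y-\Delta_t)$. Decompose
$$Y-W=\Delta_t+\bigl(g_t(W)-W\bigr).$$
The second term is a combination of the matrices $u_iv_i^T$, on which $\kappa=1/\psi'$. By (17), its contribution to $\dot\Delta_t$ cancels the explicit time derivative of $g_t$. What remains is
$$\dot\Delta_t=-Dg_t\,\mathcal K\,\Delta_t .$$
The two operators are diagonal in the same orthogonal basis. By (17) and (15), every eigenvalue of their product is at least $1/t$. Hence
$$\tfrac{d}{dt}|\Delta_t|^2\le-\tfrac2t|\Delta_t|^2,$$
and $t|\Delta_t|$ is non-increasing.

By (16), $tg_t\to\psi$ uniformly on bounded sets as $t\downarrow0$. So $t|\Delta_t|\to|\psi(W(0))|$, which proves the bound. ∎

## Appendix E. Errors after a projection

With probability tending to one, $\|Y\|\le K+3$. We enlarge $K$ so that (1) holds on this event. For $0<b<1$ put
$$m(b)=\sup_\lambda\mu_n([\lambda-b,\lambda+b]).$$
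By (7), $m(b)\le C_\mu b+o_P(1)$, where $C_\mu$ depends on the bound for the density.

Let $\chi$ be a smooth non-decreasing function that equals $0$ on $[0,\lambda]$ and $1$ on $[\lambda+b,\infty)$, with $\chi'\le C/b$. Let $f$ be the odd extension of $s\chi(s)$. For $\lambda\le C$,
$$\|f'\|_\infty\le C/b,\qquad |f(Y)-[Y]_\lambda|^2\le C\,m(b)\,n. \tag{18}$$

We use Mirsky's inequality (Bhatia, 1997): the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance.

**Lemma 4.** *Let $Y'=\sum g_iu_iv_i^T$ be a singular value decomposition with $|Y'-Y|\le\varepsilon\sqrt n$, and let $\lambda\le C$. Let $F=\sum s_iu_iv_i^T$ with $0\le s_i\le g_i$. Suppose that $|s_i-g_i\mathbf 1_{g_i>\lambda}|\le b$ whenever $|g_i-\lambda|>2b$. Then*
$$|F-[Y]_\lambda|^2\le C\bigl(b^2+\varepsilon^2/b^2+m(3b)\bigr)n .$$

*Proof.* By Mirsky's inequality, at most $(m(3b)+\varepsilon^2/b^2)n$ of the $g_i$ lie within $2b$ of $\lambda$. Each of these contributes at most $C$ to $|F-f(Y')|^2$, and every other index contributes at most $b^2$. Compare $f(Y')$ with $f(Y)$ by (14), and then use (18). ∎

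**Lemma 5.** *In probability, uniformly in $\lambda\ge0$,*
$$\varepsilon_{\rm train}([Y]_\lambda)\to\mathcal E_{\rm train}(\lambda),\qquad \varepsilon_{\rm test}([Y]_\lambda)\to\mathcal E_{\rm test}(\lambda).$$

*Proof.* The first claim follows from (7), since $\nu\le\mu$ has no atoms. For the second, expand
$$|P(f(Y)-\overline W)|^2=|P(f(Y)-Y)|^2+2\langle Pf(Y),Z\rangle-2\langle P\overline W,Z\rangle-|PZ|^2 .$$
After division by $n$, the last two terms tend to $0$ and $-\nu(\mathbb R)$.

As a function of $Z$, the quantity $\langle Pf(Y),Z\rangle$ has gradient of norm at most $|f(Y)|+\|f'\|_\infty|Z|$. By the Gaussian Poincaré inequality, its variance is $O(1)$. By Gaussian integration by parts, its mean is $d^{-1}\mathbb E\operatorname{tr}(P\circ Df)$.

Compute this trace in the basis $\hat u_i\hat v_j^T$, using the table in Appendix D. For $i\ne j\le n$, the component of $Df(\hat u_i\hat v_j^T)$ along $\hat u_j\hat v_i^T$ contributes nothing, because $\hat v_i\perp\hat v_j$. Hence
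$$\operatorname{tr}(P\circ Df)=\sum_i|P\hat u_i|^2\Bigl(f'(\hat s_i)+(d-n)\chi(\hat s_i)+\sum_{j\le n,\,j\ne i}k(\hat s_i,\hat s_j)\Bigr),$$
where
$$k(s,r)=\tfrac12\bigl(f[s,r]+f[s,-r]\bigr)=\chi(s)+r^2\,\frac{\chi(s)-\chi(r)}{s^2-r^2}.$$
The function $k$ is bounded and continuous. By (7) and Fubini's theorem,
$$\tfrac1n\langle Pf(Y),Z\rangle\to\int\chi\,d\nu+\mathcal A\int\chi'(z)J(z)\,dz .$$

The function $J$ is continuous. Indeed, $\mu$ and $\nu$ have bounded densities and compact support, and the integrand is at most $C/|s-r|$. So the pairs on opposite sides of $\lambda$ with $|s-r|\le z$ contribute $O(z)$, uniformly in $\lambda$, and the rest of the integral is continuous.

Letting $b\downarrow0$ and using (18) gives (8) for each fixed $\lambda$. Uniformity follows by taking a finite grid of thresholds, since $\mathcal E_{\rm test}$ is continuous and $|[Y]_\lambda-[Y]_{\lambda'}|^2\le Cn\,\mu_n((\lambda,\lambda'])$. ∎

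**Proof of Theorem 3.** The matrices $W(t)$, $Y$ and $\overline W$ have bounded operator norm. By Lemma 5, it suffices to make $|W(t)-[Y]_\lambda|^2/n$ smaller than any prescribed constant.

*(a)* At the times given by the corollary, $W(t)$ is within $\varepsilon\sqrt n$ of some $[Y']_\lambda$, with $|Y'-Y|\le\varepsilon\sqrt n$, $\lambda\le C$ and $\varepsilon=C\delta^{1/100}$. Apply Lemma 4 to $[Y']_\lambda$. Choose $b$ small, and then $\delta_0$ small.

*(b)* Let $\lambda=\tau/t$ and $Y'=g_t(W(t))$. Each singular value $s$ of $W(t)$ corresponds to a singular value $g=g_t(s)\ge s$ of $Y'$, with the same singular vectors.

Fix a small $b$, and put $\beta=1-\psi(b)/\tau$. As $\delta\to0$, the difference $\tau-\psi(b)$ stays bounded while $\tau\to\infty$. So $\beta\to0$. By (16),
$$s>b\quad\Longrightarrow\quad g\ge(1-\beta)\lambda. \tag{19}$$

Next suppose $g\ge\lambda+2b$. Integrating (5) and splitting the integral at $\min(s,b)$ gives
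$$t=\int_0^s\frac{d\psi(y)}{g-y}\le\frac{\tau}{\lambda+b}+\frac{\beta\tau}{g-s}.$$
Since $t=\tau/\lambda$, this rearranges to
$$g-s\le\beta\lambda(\lambda+b)/b. \tag{20}$$

If $\lambda\le4K$ and $\delta$ is small, then (19) and (20) verify the hypothesis of Lemma 4. By (6), the lemma applies with $\varepsilon=C\omega_0$.

If $\lambda>4K$, then $[Y]_\lambda=0$. For $\beta\le1/4$, (19) shows that each $s>b$ has $g-K\ge\lambda/2$. By (6) and Mirsky's inequality, there are at most $C\omega_0^2n$ such modes. Hence $|W(t)|^2\le(b^2+C\omega_0^2)n$.

In both cases, uniformly in $t>0$,
$$\tfrac1n\bigl|W(t)-[Y]_{\tau/t}\bigr|^2\le C\bigl(b^2+\omega_0^2/b^2+m(3b)\bigr).$$
Choose $b$ small, and then $\omega_0$ and $\delta_0$ small. The claim about early stopping follows because $\tau/t$ takes every positive value and $\mathcal E_{\rm test}$ is continuous. ∎
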